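\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\Tm}{T_{\max}}
\newcommand{\Ig}{I_{\mathrm{sp}}g_0}

\title{A Short Proof of the Necessary Conditions for Singular Arcs\\
in Planar Two-Body Trajectory Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fuel-optimal low-thrust trajectory may contain singular arcs, on which
maximizing the Hamiltonian does not select the throttle. For planar two-body
motion with nonzero angular momentum, Morelli, Giordano, Bonalli, and Topputo
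showed that the eccentricity, true anomaly, and thrust angle satisfy a
closed-form equation on such arcs, and they expressed the throttle without
costates. This note gives short, self-contained proofs of both theorems. The
rotation of the thrust direction is governed by one scalar function, the second
derivative of the gravitational potential along the thrust. One application of
the chain rule to this function gives the closed-form equation, and one more
derivative gives the throttle almost everywhere. The argument also sharpens both
theorems. Two signs that were treated as independent are equal, and the
denominator of the throttle vanishes only on circular coasting arcs.
\end{abstract}

\section{Introduction}

Low-thrust transfers are commonly designed by minimizing propellant consumption.
Pontryagin's Maximum Principle (PMP) then prescribes full or zero thrust according
to the sign of a switching function. An interval on which this function vanishes
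is a singular arc, and intermediate thrust is possible there. To judge whether
such arcs can be ignored, a designer needs conditions stated in physical variables.

Morelli et al.\ \cite{morelli} gave such conditions for the planar two-body
problem. Their Theorem~1 is an equation $\Psi(e,\theta,\beta)=0$ between
eccentricity, true anomaly, and thrust angle, and their Theorem~2 expresses the
singular throttle as a ratio $B/A$. Their proofs differentiate the switching
function four times, eliminate the costates while tracking two undetermined signs,
and use the Gauss variational equations.

Two classical approaches are close to this note. Lawden \cite{lawden} observed
that the velocity costate has constant length on a singular arc. Working in polar
coordinates, he obtained two equations for its direction, and he studied the arcs
by combining them with the equations of motion and first integrals (see also
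\cite{pines,azimov}). Lemma~\ref{lem:primer} below, and the explicit trigonometric
form of Lemma~\ref{lem:W}, are due to him. Robbins \cite{robbins} analyzed the
successive derivatives of the switching function. In the account of this method by
Chen, Caillau, and Chitour \cite[Sec.~2]{ccc}, for constant mass and a potential
$V$, the third derivative gives
$V'''(\bv,\bp_v,\bp_v)=4V''(\bp_r,\bp_v)$. This is the costate form of
Eq.~\eqref{eq:key} below, and the factor $A$ appears in \cite{ccc} as well. To
reach $\Psi$ from there, one must still expand the third-order tensor and
eliminate both costates.

No priority is claimed for these identities. What this note offers is a shorter
route to the theorems of \cite{morelli}, organized around the single scalar
$W=\bn\cdot V''\bn$, where $\bn$ is the thrust direction. It has three outcomes.
First, the two terms of $\Psi$ arise as the two partial derivatives of $W$, in one
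line that uses no third-order tensor, no sign cases, and neither Newton's equation
nor the time-translation and rotation integrals. Second, one more derivative gives
a four-term formula for $B$. As in \cite{morelli}, $\Psi$ and $B$ are defined where
the angular momentum is nonzero. Third, $A$ has no zero on a planar singular arc
that consumes fuel.

Section~\ref{sec:problem} fixes the setting, Section~\ref{sec:results} contains
the statements and proofs, Section~\ref{sec:check} checks the formulas on an
example, and Section~\ref{sec:concl} concludes.

\section{Problem Statement}
\label{sec:problem}

A spacecraft of mass $m>0$ moves in a plane, with position $\br$, velocity $\bv$,
and radius $r=\|\br\|>0$, in the potential $V=-\mu/r$:
\begin{equation}
\dot\br=\bv,\qquad \dot\bv=-\nabla V+a\bn,\qquad
\dot m=-\frac{c\,\Tm}{\Ig},\qquad a=\frac{c\,\Tm}{m}.
\label{eq:dyn}
\end{equation}
The throttle $c\in[0,1]$ and the unit vector $\bn$ are measurable controls, and
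$\mu$, $\Tm$, $\Ig$ are positive constants. The final mass is to be maximized,
given the initial state and the final position and velocity.

By the PMP, an optimal trajectory has an absolutely continuous, nowhere zero
costate $(\bp_r,\bp_v,p_m)$ such that, almost everywhere,
\begin{equation}
\dot\bp_r=V''\bp_v,\qquad \dot\bp_v=-\bp_r,\qquad
\dot p_m=\frac{c\,\Tm\|\bp_v\|}{m^2},\qquad
V''=\frac{\mu}{r^3}\Bigl(I-\frac{3\,\br\br^{\mathsf T}}{r^2}\Bigr),
\label{eq:costate}
\end{equation}
and $\bn=\bp_v/\|\bp_v\|$ wherever $\bp_v\neq\mathbf 0$. (When $c=0$ the direction
is immaterial, and this formula defines it.) The throttle is $1$ where the
switching function
\[
S=\frac{\|\bp_v\|}{m}-\frac{p_m}{\Ig}
\]
is positive and $0$ where it is negative. A solution of these conditions is an
\emph{extremal}. Throughout, $I_s$ is a time interval of positive length.

Let $\alpha$ and $\delta$ be the polar angles of $\br$ and $\bn$, and put
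\[
\beta=\delta-\alpha,\qquad q=1-3\cos^2\beta .
\]
With $h=r^2\dot\alpha$ the angular momentum, the osculating eccentricity $e$ and
true anomaly $\theta$ are defined by the usual relations
$h^2=\mu r(1+e\cos\theta)$ and $h\dot r=\mu e\sin\theta$, that is,
\begin{equation}
r\dot\alpha^2=\frac{\mu}{r^2}(1+e\cos\theta),\qquad
\dot r\dot\alpha=\frac{\mu}{r^2}\,e\sin\theta .
\label{eq:elements}
\end{equation}
All angles are measured in the same sense, and $\theta$ is arbitrary when $e=0$.

\begin{lemma}
\label{lem:primer}
If $S=0$ on $I_s$, then $\|\bp_v\|$ is a positive constant on $I_s$. Hence $\bn$
is of class $C^2$ there, and $\ddot\bn=-V''\bn$.
\end{lemma}

\begin{proof}
Equations \eqref{eq:dyn} and \eqref{eq:costate} give
$\frac{\mathrm d}{\mathrm dt}(mp_m)=c\,\Tm S=0$, so $\|\bp_v\|=mp_m/(\Ig)$ is
constant. If it were zero, $p_m$ and $\bp_r=-\dot\bp_v$ would vanish too, which is
excluded. Now divide $\ddot\bp_v=-V''\bp_v$ by this constant.
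\end{proof}

\section{General Results}
\label{sec:results}

\subsection{Main Statements}

\begin{theorem}
\label{thm:surface}
Let $S=0$ on $I_s$ along a planar extremal. Then $q\ge0$ on $I_s$, and at every
instant of $I_s$ with $h\neq0$,
\begin{equation}
\Psi(e,\theta,\beta)=2\cos\beta\sin\beta\,(-1+2\eta)
-(1-3\cos^2\beta)\frac{e\sin\theta}{1+e\cos\theta}=0,
\label{eq:Psi}
\end{equation}
where
\begin{equation}
\eta=\frac{\dot\delta}{\dot\alpha}
=\pm\sqrt{\frac{1-3\cos^2\beta}{1+e\cos\theta}} .
\label{eq:eta}
\end{equation}
\end{theorem}

\begin{remark}
In Theorem~1 of \cite{morelli}, the term $2\eta$ is replaced by a sum of two
copies of the square root, each with its own sign. Theorem~\ref{thm:surface} is
that statement with the added information that the signs agree. The condition
$h\ne0$ only says that the denominator $1+e\cos\theta$ is nonzero.
\end{remark}

\begin{theorem}
\label{thm:control}
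Let $S=0$ on $I_s$ along a planar extremal, and let
$A(\beta)=q\cos\beta+2\cos\beta\sin^2\beta$.
\begin{enumerate}
\item At almost every instant of $I_s$ with $h\neq0$ and $A\neq0$, the throttle
equals $c_s=B/A$, where
\begin{equation}
\begin{split}
B(r,\beta,e,\theta,m)=\frac{\mu m}{\Tm r^2}\Bigl[
&-q\,e\cos\theta+(4-\eta)\,e\sin\theta\sin2\beta\\
&+2(1+e\cos\theta)(\eta-1)(2\eta-1)\cos2\beta-3\sin^22\beta\Bigr].
\end{split}
\label{eq:B}
\end{equation}
\item The zeros of $A$ are given by $\cos\beta=0$ and by
$\sin\beta=\pm\sqrt{2/5}$. The second case never occurs on $I_s$. If the first
occurs at one instant, the whole arc is a circular coast: $e=0$ and $\cos\beta=0$
on $I_s$, and $c=0$ almost everywhere on $I_s$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~2.2 of \cite{morelli} confines the zeros of $\cos\beta$ to $e=0$, where
they might fill an interval, and to isolated periapsis passages. Part~2 is
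stronger. There are no zeros with $e\ne0$, and there are none at all on an arc
that consumes fuel, in particular on an arc with $0<c<1$.
\end{remark}

\subsection{Main Lemma}

Define
\[
W(r,\beta)=\bn\cdot V''\bn=\frac{\mu}{r^3}(1-3\cos^2\beta).
\]
Its partial derivatives are $W_r=-3\mu q/r^4$ and $W_\beta=3\mu\sin2\beta/r^3$.

\begin{lemma}
\label{lem:W}
If $S=0$ on $I_s$, then $\dot\delta^2=W$ and $2\ddot\delta=-W_\beta$ on $I_s$.
\end{lemma}

\begin{proof}
Let $\bs$ be $\bn$ rotated by $+\pi/2$. At fixed $\br$ we have
$\partial\bn/\partial\beta=\bs$, so $W_\beta=2\,\bs\cdot V''\bn$ because $V''$ is
symmetric. The two claims are therefore the components along $\bn$ and $\bs$ of
$-V''\bn=\ddot\bn=-\dot\delta^2\bn+\ddot\delta\,\bs$.
\end{proof}

\subsection{Proof of Theorem 1}

\begin{proof}
Since $W=\dot\delta^2$, we have $q\geq0$. The chain rule and Lemma~\ref{lem:W} give
\begin{equation}
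0=\frac{\mathrm d}{\mathrm dt}\bigl(W-\dot\delta^2\bigr)
=W_r\,\dot r+W_\beta\,(\dot\delta-\dot\alpha)+W_\beta\,\dot\delta ,
\label{eq:chain}
\end{equation}
that is,
\begin{equation}
q\,\dot r=r\,(2\dot\delta-\dot\alpha)\sin2\beta\qquad\text{on all of }I_s .
\label{eq:key}
\end{equation}
Where $h\ne0$, divide by $r\dot\alpha$. This yields Eqs.~\eqref{eq:Psi} and
\eqref{eq:eta}, because Eq.~\eqref{eq:elements} gives
$\dot r/(r\dot\alpha)=e\sin\theta/(1+e\cos\theta)$ and
$\eta^2=W/\dot\alpha^2=q/(1+e\cos\theta)$.
\end{proof}

The two square roots in \cite{morelli} correspond to the two occurrences of
$\dot\delta$ on the right of Eq.~\eqref{eq:chain}, which explains why their signs
agree.

\subsection{Proof of Theorem 2.1}

\begin{proof}
Both sides of Eq.~\eqref{eq:key} are absolutely continuous. Differentiating, with
$\dot q=3\dot\beta\sin2\beta$ and $\dot\beta=\dot\delta-\dot\alpha$, gives almost
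everywhere
\[
q\,\ddot r+r\ddot\alpha\sin2\beta
=\bigl[\dot r(2\dot\alpha-\dot\delta)+2r\ddot\delta\,\bigr]\sin2\beta
+2r(\dot\delta-\dot\alpha)(2\dot\delta-\dot\alpha)\cos2\beta .
\]
The polar form of Eq.~\eqref{eq:dyn} and Lemma~\ref{lem:W} supply the second
derivatives:
\begin{equation}
\ddot r=r\dot\alpha^2-\frac{\mu}{r^2}+a\cos\beta,\qquad
r\ddot\alpha=-2\dot r\dot\alpha+a\sin\beta,\qquad
2r\ddot\delta=-\frac{3\mu}{r^2}\sin2\beta .
\label{eq:polar}
\end{equation}
After substitution, the coefficient of $a$ is $q\cos\beta+\sin\beta\sin2\beta=A$,
and
\begin{equation}
\begin{split}
aA={}&q\Bigl(\frac{\mu}{r^2}-r\dot\alpha^2\Bigr)
+\dot r(4\dot\alpha-\dot\delta)\sin2\beta\\
&+2r(\dot\delta-\dot\alpha)(2\dot\delta-\dot\alpha)\cos2\beta
-\frac{3\mu}{r^2}\sin^22\beta .
\end{split}
\label{eq:aA}
\end{equation}
Where $h\neq0$, put $\dot\delta=\eta\dot\alpha$, use Eq.~\eqref{eq:elements}, and
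multiply by $m/\Tm$. The left side becomes $cA$, and the four terms on the right
become, in order, the four terms of Eq.~\eqref{eq:B}.
\end{proof}

\begin{remark}
If $A\ne0$ and $q\geq0$, then $\sin2\beta\neq0$ and Eq.~\eqref{eq:Psi} can be
solved for $\eta$. Thus $(r,\beta,e,\theta,m)$ determines $B$ with no sign left to
choose. Equations \eqref{eq:key} and \eqref{eq:aA} do not require $h\neq0$.
\end{remark}

\subsection{Proof of Theorem 2.2}

\begin{proof}
We have $A=\cos\beta\,(5\sin^2\beta-2)$, and $\sin^2\beta=2/5$ would give
$q=-4/5<0$. For the case $\cos\beta=0$ we use the classical time-translation and
rotation integrals \cite{lawden,pines}. With $w=\bs\cdot\bv$ and $\times$ the
scalar cross product of the plane, they are
\[
E=\dot\bn\cdot\bv+\bn\cdot\nabla V=\dot\delta w+\frac{\mu}{r^2}\cos\beta,\qquad
L=\bn\times\bv+\br\times\dot\bn=w+r\dot\delta\cos\beta .
\]
Both are constant on $I_s$, since Eq.~\eqref{eq:dyn} and Lemma~\ref{lem:primer}
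give
\[
\dot E=-\bv\cdot V''\bn+a\,\dot\bn\cdot\bn+\bn\cdot V''\bv=0,\qquad
\dot L=-\frac{\mu}{r^3}(\bn\times\br+\br\times\bn)=0 .
\]
Moreover, $\dot\delta^2=W$ gives
\begin{equation}
E-\dot\delta L=\frac{3\mu}{r^2}\cos^3\beta .
\label{eq:cube}
\end{equation}
Suppose that $\cos\beta=0$ at one instant. There $\bs=\pm\br/r$, so
$w=\pm\dot r$, which is zero by Eq.~\eqref{eq:key}. Hence $E=L=0$, and
Eq.~\eqref{eq:cube} forces $\cos\beta=0$ on all of $I_s$. Then $r$ is constant by
Eq.~\eqref{eq:key}, and so is $\dot\alpha=\dot\delta=\pm\sqrt{\mu/r^3}$.
Equation~\eqref{eq:elements} gives $e=0$, and the second of
Eqs.~\eqref{eq:polar} gives $a=0$ almost everywhere.
\end{proof}

\begin{remark}
The exception does occur. On a circular coast, take for $\bp_v$ the unit tangent,
with $\bp_r=-\dot\bp_v$ and $p_m=\Ig/m$. This is an extremal with $S=0$ and $A=0$.
\end{remark}

\subsection{Summary of the Theoretical Results}

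On a planar singular arc, the following hold.
\begin{enumerate}
\item The condition $\Psi=0$, valid where $h\neq0$, is the time derivative of
$\dot\delta^2=W$. It has two branches, one for each sign of $\eta$.
\item The next derivative is Eq.~\eqref{eq:aA}, which is linear in the throttle.
\item Unless the arc is a circular coast, $A$ has no zero, so Eq.~\eqref{eq:aA}
determines the throttle almost everywhere.
\end{enumerate}

\section{Numerical Check}
\label{sec:check}

The following check is independent of the proofs and can be done by hand. In the
present notation, Lawden's spiral \cite{lawden} is
\[
r=\frac{r_0\cos^6\beta}{q},\qquad \alpha=\alpha_0+4\beta-3\tan\beta,\qquad
\frac{ar^2}{\mu}
=\frac{q\cos\beta\,(27-75\cos^2\beta+60\cos^4\beta)}{(3-5\cos^2\beta)^3}.
\]
At $\beta=\pi/3$ it has $q=1/4$, $\eta=7/8$, $\dot r/(r\dot\alpha)=3\sqrt3/2$, and
$ar^2/\mu=96/343$. Both terms of $\Psi$ equal $3\sqrt3/8$, so Eq.~\eqref{eq:Psi}
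holds. Next, $1+e\cos\theta=q/\eta^2=16/49$ and $e\sin\theta=24\sqrt3/49$, so the
bracket in Eq.~\eqref{eq:B} is $(33+450+6-441)/196=12/49$. Dividing by $A=7/8$
returns $96/343$. The longer expression for $B$ in \cite{morelli}, with both signs
in $\Psi$ taken positive, gives the same value.

\section{Conclusions}
\label{sec:concl}

For planar two-body motion, the necessary condition and the singular throttle of
\cite{morelli} follow by differentiating the scalar relation $\dot\delta^2=W$ once
and twice. The rates of the orbital elements are never needed, because $e$ and
$\theta$ enter only through their definition in the last step. The proof also
shows that the two signs in the necessary condition agree, and that the hypothesis
$A\neq0$ holds automatically on every planar singular arc that consumes fuel.
These are necessary conditions. The optimality of singular arcs and the
three-dimensional problem are not addressed here.

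\end{document}
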